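\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bfseries Root-$n$ Estimation in Censored Regression under Endogeneity without Estimating the First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that a censored regression with endogenous regressors can be estimated without estimating the first stage. As in the control function approach, the endogenous regressor is a bounded exogenous component plus an independent error. Here that component is otherwise unrestricted and may be impossible to learn, and the error distribution is unknown. Under the rank condition of linear instrumental variables and a condition on the upper tail of the reduced-form error, the coefficients are globally identified and a minimum distance estimator is consistent. The same estimator is root-$n$ consistent, uniformly over first stages, whenever the error distribution is also holonomic. This covers normal and Student errors and all their finite mixtures. A one-step version is asymptotically normal, and a confidence set with finite-sample coverage shrinks at the same rate. The results apply to misspecified first stages, to instruments whose number is proportional to the sample size, and to regressors that are observed only for uncensored units. Three counterexamples show that none of the main conditions can simply be dropped.
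\end{abstract}

\section{Introduction}
This paper constructs an estimator for censored regression under endogeneity that uses an instrument only through its correlation with the regressors. In a linear model this is all that an instrument is needed for. Two-stage least squares remains valid when its first stage is misspecified, and split-sample versions remain valid when the first stage has too many coefficients to be learned. Under censoring, the standard remedy for endogeneity is to include the first-stage error as a \emph{control variable}. That error can be recovered only if the first stage is correctly specified and consistently estimated.

The labour supply example that motivates Shukla, Dhar and Shalabh \cite{SDS} shows what this requirement costs. Hours are censored and the wage is endogenous. The form of the wage equation is unknown, some of its exogenous determinants are unrecorded, hours feed back into the wage, and there is no wage for a person who does not work. Each of these features can invalidate the least squares residual as a control variable. We keep the independence assumption behind the control function approach and show that the control variable itself is not needed.

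\subsection{Literature review}
Control function estimation of the censored model goes back to \cite{SB}. Distribution-free versions include \cite{BP,CFK} and the general $M$-estimators of \cite{SDS}; see \cite{Survey} for a survey. All of them estimate the control variable consistently. General two-step theory relaxes this requirement but does not remove it. Locally robust moments allow slowly converging first stages \cite{EP}, and the jackknife of \cite{CJM} allows of the order of $\sqrt n$ first-stage covariates. Hahn and Hausman \cite{HaH} show that control variable estimators have a many-instrument bias, and they document the problems of cross-fitting as a remedy.

A second line of work drops the first-stage equation altogether. Honor\'e and Hu \cite{HH} and Chen and Wang \cite{CW} obtain moment equalities from a bound on the endogenous term, and \cite{HH} notes that its moments need not identify the coefficients. The inequality approaches of \cite{HT,KT} rely on support conditions for point identification. In general such models identify only a set \cite{CKR}.

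Our model is also one of errors in variables. Results in that literature restrict the dependence of the latent regressor on the instrument \cite{Sch}, impose completeness and conditional independence of measurement and outcome \cite{HS}, use two proxies for the latent variable \cite{SWC}, or let the measurement error shrink \cite{EZ}. In the present paper a single binary instrument can suffice, and the two errors may be dependent.

\subsection{Contribution}
We prove global identification and consistency for every error distribution that satisfies a tail condition (Theorem~\ref{th:cons}). The estimator has mean squared error $O(1/n)$, uniformly over first stages, if the error distribution admits scores that are insensitive to the first stage (Theorem~\ref{th:rate}). The central result is that such scores exist for every holonomic distribution satisfying the tail condition, and for two further nonparametric classes (Theorem~\ref{th:score}). The estimator does not need to know the distribution or its class. Theorem~\ref{th:normal} gives asymptotic normality with a feasible standardization. Theorem~\ref{th:sharp} shows what fails without each condition. In particular, for a normal design covered by all our results, instrument independence alone leaves an unbounded identified set.

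To our knowledge, no distribution-free root-$n$ estimator was previously available for this model when the first stage cannot be estimated and its error is unbounded, even at normal errors.

\subsection{Mathematical Challenges}
There is one unknown first-stage mean per observation, and recovering even the distribution of these means is a deconvolution problem. We avoid it by using the commutativity of convolution, as the cross-relation method of blind channel identification does \cite{XLTK}. We combine this with artificial censoring, as in \cite{Lee,HP,SDS}, and with a kernel distance \cite{Gretton}. Identification then becomes a uniqueness question for convolution equations on a half-space.

The harder question is the rate. It requires a function that is supported in the uncensored region, has mean zero whatever the first stage is, and is still sensitive to the coefficients. Functions with the last two properties underlie \cite{TM,Bon}, where the error law is parametric. We obtain all three from the dimension count for holonomic functions of Bernstein \cite{Ber} and Zeilberger \cite{Zei}, followed by an argument on relations of minimal degree.

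\subsection{Organisation of the Paper}
Section~\ref{s:model} gives the model and the estimator, and Section~\ref{s:asy} states their properties. Section~\ref{s:ex} contains applications and counterexamples. Section~\ref{s:con} concludes. The proofs are collected in Appendix~\ref{s:app}.

\section{Model Description and Estimation Procedure}\label{s:model}
\subsection{The Model}
We observe i.i.d.\ copies $O_1,\dots,O_n$ of $O=(Y,W,X,V)$, where
\begin{equation}\label{e:model}
Y=\max(Y^*,0),\qquad Y^*=X^\top\alpha_0+W^\top\gamma_0+\eta,\qquad W=\Pi+\vartheta .
\end{equation}
Here $X\in\R^p$ is exogenous, $W\in\R^k$ is endogenous, and $V=(V_1,\dots,V_q)^\top$ is a vector of instruments. The \emph{first-stage component} $\Pi$ is unobserved, and it need not be a function of anything observed. The intercept is absorbed in $\eta$. The parameter of interest is $\beta_0=(\alpha_0^\top,\gamma_0^\top)^\top$. Put $R=(X^\top,\Pi^\top)^\top$.

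\begin{assumption}\label{a:ind}
$(\vartheta,\eta)$ is independent of $(X,\Pi,V)$.
\end{assumption}
\begin{assumption}\label{a:bd}
For a known $B$, the coordinates of $R$ lie in $[-B,B]$ and $\beta_0\in\cB:=[-B,B]^{p+k}$. The coordinates of $V$ lie in $[-1,1]$.
\end{assumption}
\begin{assumption}\label{a:rank}
For some $r>0$, the matrix $G:=\operatorname{Cov}(V,R)$ satisfies $\|Gh\|\ge r\|h\|$ for all $h\in\R^{p+k}$.
\end{assumption}

If $\vartheta$ is integrable, $G$ is the covariance between the instruments and the regressors $(X,W)$. Assumption~\ref{a:rank} is thus the usual rank condition. The model of \cite{SDS} has $\Pi=Z^\top\delta_0$ with $Z$ observed and bounded, and there we may take $V$ proportional to $Z$. We do not use its linear relation between $\eta$ and $\vartheta$, or symmetry, unimodality or moments of the errors.

We call the law $D$ of $(X,\Pi,V)$ the \emph{design}, and write $\cD$ for the set of designs allowed by Assumptions~\ref{a:bd} and~\ref{a:rank} for given $B$ and $r$. Let $u=\eta+\vartheta^\top\gamma_0$ be the reduced-form error, $F_u$ its law, and $F$ the law of $(\vartheta,u)$. Points of $\R^{k+1}$ are written $(w,y)$.

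\subsection{Estimation via Cross-Convolution}
To see the idea, suppose that $V$ is binary and there is no $X$. In each instrument group, the law of $(W,Y^*)$ is $F$ convolved with that group's law of $(\Pi,\Pi^\top\gamma_0)$. Shift each observation by $(s,s^\top\gamma_0)$, where $s$ is drawn from the law of $\Pi$ in the \emph{other} group. The two groups then have the same distribution. The shifts are bounded, so above a fixed level this equality is unaffected by censoring. We search jointly for a coefficient and shift distributions that produce it.

Let $I=[-B,B]^k$, $J=[-2B,2B]^k$ and $c=(p+k)B^2$. Put $m_0=p+k+2$ and $m=m_0+k+1$. Let $\cH$ be the space of functions
\[
\chi(w,y)=a_0+a(w)+\phi(w,y),
\]
where $a_0\in\R$, $a\in H^m(\R^k)$, $\phi\in H^m(\R^{k+1})$, and $\phi=0$ on $\{y\le c\}$. Here $H^m$ is the $L^2$ Sobolev space. We give $\cH$ the Hilbert norm of the direct sum. By Sobolev's inequality, it can be scaled so that all derivatives of $\chi$ of order at most $m_0$ are bounded by $\|\chi\|$. The subspace with $a=0$ is denoted by $\cH_0$.

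Set $V_0=1$. For $0\le j\le q$, $\beta=(\alpha^\top,\gamma^\top)^\top\in\cB$ and $s\in I$, define a linear functional on $\cH$ by
\begin{equation}\label{e:T}
T_j(\beta,s)\chi=\E\big[V_j\,\chi(W+s,\;Y-X^\top\alpha+s^\top\gamma)\big].
\end{equation}
The integrand is unchanged if $Y$ is replaced by $Y^*$, because for a censored unit both versions of the second argument are at most $c$.

Let $\cK$ be the set of tuples $K=(K_0,\dots,K_q)$ in which $K_0$ is a probability measure on $I$ and $K_1,\dots,K_q$ are signed measures on $I$ of total variation at most one. Define
\begin{equation}\label{e:M}
\begin{split}
M_j(\beta,K)&=\int T_j(\beta,s)\,K_0(ds)-\int T_0(\beta,s)\,K_j(ds),\\
Q(\beta,K)^2&=\sum_{j=1}^q\|M_j(\beta,K)\|_{\cH^*}^2 .
\end{split}
\end{equation}
Replacing the expectation in \eqref{e:T} by the sample mean gives $T_{j,n}$, $M_{j,n}$ and $Q_n$. The estimator and the confidence set of level $1-\tau$ are
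\begin{equation}\label{e:est}
(\hat\beta_n,\hat K_n)\in\arg\min_{\cB\times\cK}Q_n,\qquad
\cC_n=\Big\{\beta\in\cB:\ \min_{K\in\cK}Q_n(\beta,K)^2\le\frac{4q}{n\tau}\Big\}.
\end{equation}
The minima exist because $\cK$ is weak-$*$ compact and $Q_n$ is continuous; measurable selections are understood. For fixed $\beta$, the problem in $K$ is convex and quadratic. No bandwidth or regularization parameter is involved.

\section{Asymptotic Properties}\label{s:asy}
\subsection{Consistency}
Censoring hides the lower tail of $u$, so the upper tail has to carry the information.

\begin{assumption}\label{a:tail}
If $\mu$ is a compactly supported signed measure on $\R$ and $\mu*F_u$ vanishes on some half-line $(b,\infty)$, then $\mu=0$.
\end{assumption}

\begin{remark}\label{r:tail}
By Result~\ref{res:tail}, each of the following is sufficient:
(i) $u$ has a real-analytic density, as it does when it has an independent normal component;
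(ii) $\E\exp(xu)=\infty$ for all $x>0$;
(iii) $u$ is unbounded above and $\E\exp(xu)<\infty$ for all $x>0$.
The assumption can therefore fail only if $u$ is bounded above or its upper tail is of exponential order.
\end{remark}

\begin{theorem}\label{th:cons}
Let Assumptions~\ref{a:ind} and~\ref{a:bd} hold.
\begin{enumerate}
\item[(a)] For every $n$, $\PP(\beta_0\in\cC_n)\ge1-\tau$.
\item[(b)] Let Assumptions~\ref{a:rank} and~\ref{a:tail} hold as well. Then every model that satisfies Assumptions~\ref{a:ind} and~\ref{a:bd} and gives the same law of $O$ has coefficient $\beta_0$. Moreover, $\|\hat\beta_n-\beta_0\|$ and $\sup_{\beta\in\cC_n}\|\beta-\beta_0\|$ tend to zero in probability, uniformly over $D\in\cD$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cons}.\end{proof}

\subsection{Root-\texorpdfstring{$n$}{n} Consistency}
For $\chi\in\cH$ and $t\in\R^k$, let
\[
A_\chi(t)=\E\,\chi(\vartheta+t,\,u+t^\top\gamma_0),\qquad
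\dot A_\chi(t)=\E\,\partial_y\chi(\vartheta+t,\,u+t^\top\gamma_0).
\]
The next condition asks for a score that ignores shifts of the first stage but responds to shifts of the outcome.

\begin{assumption}\label{a:score}
For every $\epsilon>0$ there is $\chi\in\cH$ such that $A_\chi=0$ and $|\dot A_\chi-1|\le\epsilon$ on $J$.
\end{assumption}

\begin{theorem}\label{th:rate}
Under Assumptions~\ref{a:ind}--\ref{a:rank}, \ref{a:tail} and~\ref{a:score}, there is a constant $C$, depending only on $F,\beta_0,B,r,p,k,q$, such that for all $n$
\[
\sup_{D\in\cD}\E\|\hat\beta_n-\beta_0\|^2\le\frac Cn,\qquad
\sup_{D\in\cD}\E\sup_{\beta\in\cC_n}\|\beta-\beta_0\|^2\le\frac C{n\tau}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

A probability law $F$ on $\R^l$ is \emph{holonomic} if the Schwartz distributions $x^\kappa\partial^\iota F$ with $|\kappa|+|\iota|\le d$ span a space of dimension $O(d^l)$ as $d\to\infty$.

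\begin{theorem}\label{th:score}
Let Assumption~\ref{a:tail} hold. Then Assumption~\ref{a:score} holds in each of the following cases:
\begin{enumerate}
\item[(i)] $F$ is holonomic;
\item[(ii)] $\vartheta$ is bounded;
\item[(iii)] $|\E\exp(\ii\omega^\top\vartheta)|\ge C^{-1}(1+\|\omega\|)^{-C}$ for some $C>0$ and all $\omega\in\R^k$.
\end{enumerate}
In cases (i) and (ii), $\chi$ can be chosen in $\cH_0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{remark}\label{r:hol}
Result~\ref{res:hol} lists holonomic laws. Together with Remark~\ref{r:tail}, it shows that Assumptions~\ref{a:tail} and~\ref{a:score} hold for every finite mixture of nondegenerate multivariate normal or Student laws. They also hold for all five error laws in the simulations of \cite{SDS}. Cases (ii) and (iii) place no further restriction on the dependence between $\vartheta$ and $\eta$. The score in case (ii) is of the kind used in \cite{HH,CW}.
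\end{remark}

\begin{remark}
For normal errors with $k=1$ and $\gamma_0\ne0$, functions with $A_\chi=0$ are easy to write down. Choose $b$ so that $\eta$ is independent of $\vartheta-b\eta$, and put $e=y-\gamma_0w$. Then $\chi=\psi(e-\E\eta)\,g(w-be)$ has $A_\chi=0$ for every smooth, compactly supported $g$ and odd $\psi$. If $\psi$ is smooth and \emph{redescends} to zero, the support of $g$ can be placed so that $\chi$ vanishes on $\{y\le c\}$. Scores of the type studied in \cite{SDS} thus serve here to remove the first stage.
\end{remark}

\subsection{Asymptotic Normality}
We learn a score on one half of the sample and take one Newton step on the other. The score is chosen by a convex program, in the spirit of \cite{JM}. Let $n=2N$, and compute $(\hat\beta_N,\hat K_N)$ and $T_{j,N}$ from $O_1,\dots,O_N$. For an array $\boldsymbol\chi=(\chi_{lj})$ in $\cH$, with $1\le l\le p+k$ and $1\le j\le q$, let $\psi$ have coordinates
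\[
\psi_l(O;\beta,\boldsymbol\chi)=\sum_{j=1}^q\int\chi_{lj}(W+s,\,Y-X^\top\alpha+s^\top\gamma)\,[V_j\hat K_{N,0}-\hat K_{N,j}](ds).
\]
Let $\hat{\boldsymbol\chi}$ minimize, to within one,
\begin{equation}\label{e:pen}
\sum_{l,j}\Big\{\|\chi_{lj}\|+\sqrt N\max_{0\le j'\le q}\|T_{j',N}(\hat\beta_N,\cdot)\chi_{lj}\|_{C^1(I)}\Big\}
\end{equation}
subject to the linear constraint $N^{-1}\sum_{i\le N}\partial_\beta\psi(O_i;\hat\beta_N,\boldsymbol\chi)=\mathrm{Id}$. If the constraint is infeasible, set $\hat{\boldsymbol\chi}=0$. With $\hat\psi_i=\psi(O_i;\hat\beta_N,\hat{\boldsymbol\chi})$, define
\[
\check\beta_n=\hat\beta_N-\frac1N\sum_{i>N}\hat\psi_i,\qquad
\hat\Omega_n=\frac1N\sum_{i>N}\hat\psi_i\hat\psi_i^\top .
\]

\begin{theorem}\label{th:normal}
Let the conditions of Theorem~\ref{th:rate} hold for a fixed design. Suppose that $\beta_0$ is interior to $\cB$ and that $F$ has a Lebesgue density. Then $\hat\Omega_n$ and $\hat\Omega_n^{-1}$ are $O_P(1)$, and
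\[
\sqrt N\,\hat\Omega_n^{-1/2}(\check\beta_n-\beta_0)\xrightarrow{D}\mathcal N_{p+k}(0,\mathrm{Id}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

\begin{remark}
The shift distributions need not be identified, and no rate is required of $\hat K_N$. The proof uses only that $\hat K_N$ approaches the set of valid shift distributions weakly.
\end{remark}

\section{Applications and Counterexamples}\label{s:ex}
\subsection{Applications}
\paragraph{Unknown first stage.} Let $\Pi=\pi(Z)$, where $Z$ has any dimension and $\pi$ is any bounded measurable function. Any bounded $V=v(Z)$ satisfying the rank condition may be used. For instance, $v$ may be a predictor trained on an independent sample. Since Theorem~\ref{th:rate} is uniform over $\cD$, both $\pi$ and $v$ may change with $n$, and the predictor need not be consistent.

\paragraph{Many instruments.} Take $p=0$ and $k=1$. Suppose that each of $n$ judges hears two cases, which share the judge's leniency $\Pi$ and have independent errors. The number of judge dummies is then half the number of cases. For the first case use $V=\tanh(W')$, where $W'$ belongs to the second. Since $\E[V\mid\Pi]$ is strictly increasing, $\operatorname{Cov}(V,\Pi)>0$ unless $\Pi$ is constant. Theorems~\ref{th:rate} and~\ref{th:normal} thus apply with two cases per judge.

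\paragraph{Measurement error.} Model \eqref{e:model} can be written as $Y^*=X^\top\alpha_0+\Pi^\top\gamma_0+u$. This is a censored regression on $\Pi$, which is measured with an error $\vartheta$ that may depend on $u$.

\paragraph{Missing wages and feedback.} If $\cH$ is replaced by $\cH_0$ throughout, the procedures use $W$ only when $Y>0$. The proofs of Theorems~\ref{th:cons}, \ref{th:rate} and~\ref{th:normal} are unchanged, and cases (i) and (ii) of Theorem~\ref{th:score} remain available. Now let $k=1$, and let actual hours enter the wage equation:
\[
W=\Pi^\circ+\theta Y+\vartheta^\circ,\qquad \gamma_0\theta<1,
\]
with $(\vartheta^\circ,\eta)$ independent of $(X,\Pi^\circ,V)$. Define
\[
\Pi=\frac{\Pi^\circ+\theta X^\top\alpha_0}{1-\gamma_0\theta},\qquad
\vartheta=\frac{\vartheta^\circ+\theta\eta}{1-\gamma_0\theta}.
\]
Solving the system gives $Y=\max\{X^\top\alpha_0+\gamma_0(\Pi+\vartheta)+\eta,0\}$, and $W=\Pi+\vartheta$ on $\{Y>0\}$. The data used by the estimator therefore follow \eqref{e:model}. This covers all four features of the example in the introduction.

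\subsection{Necessity of the Conditions}
\begin{theorem}\label{th:sharp}
Let $p=0$, $k=q=1$, $B=2$ and $r=1/8$, and let $V$ be Bernoulli$(1/2)$.
\begin{enumerate}
\item[(a)] Let $\Pi=V$ and $\gamma_0=1$, and let $\vartheta\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(-2,1)$ be independent. For every $g\ge1$ there is a variable $\tilde\eta$, independent of $V$, with $Y=\max(gW+\tilde\eta,0)$.
\item[(b)] There are a design in $\cD$ and a holonomic $F$, with $u$ unbounded above, for which $\gamma_0=0$ and $\gamma_0=2$ give the same law of $O$.
\item[(c)] There are a design $D_0\in\cD$ and a law $F$ satisfying Assumption~\ref{a:tail} with the following property. Let $\cC_n'$ be any confidence sets that have coverage at least $1-\tau$ for this $F$, all designs in $\cD$ and all coefficients in $\cB$. Then, at $D_0$ and $\gamma_0=1$, for every $L>0$,
\[
\liminf_{n\to\infty}\PP(\operatorname{diam}\cC_n'\ge L/\sqrt n)\ge1-2\tau .
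\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Part (a) shows that the decomposition $W=\Pi+\vartheta$ cannot be dropped, although neither term is estimated. Part (b) shows the same for Assumption~\ref{a:tail} in Theorem~\ref{th:cons}, and part (c) for Assumption~\ref{a:score} in Theorem~\ref{th:rate}.

\section{Conclusion}\label{s:con}
The independence assumption of the control function approach identifies a censored regression even when the control variable cannot be recovered. For a broad class of error laws, one distribution-free procedure attains the parametric rate. The price is a known bound on the exogenous component and a tail condition. The constants depend on the mass of the errors above the artificial censoring level and can be large. We make no claim of efficiency, and the numerical performance of the procedure remains to be studied.

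\appendix
\section{Appendix}\label{s:app}
We write $\|g\|_{C^j}$ for the largest supremum norm of a derivative of $g$ of order at most $j$. For a signed measure on a cube, let $\|\mu\|_*=\sup\{\int g\,d\mu:\|g\|_{C^1}\le1\}$. This norm metrizes weak-$*$ convergence on sets of bounded total variation. In Appendices~\ref{app:cons}--\ref{app:normal}, $C$ denotes constants that depend only on $B,p,k,q$. We put $C_1=B\sqrt{p+k}$.

\subsection{Proof of Consistency}\label{app:cons}
\begin{lemma}\label{l:emp}
Let $\Delta_n=\max_j\sup_{\|\chi\|\le1}\|(T_{j,n}-T_j)\chi\|_{C^1(\cB\times I)}$. Then $\E\Delta_n^2\le C/n$, and $|Q_n-Q|\le2\sqrt q\,\Delta_n$ on $\cB\times\cK$.
\end{lemma}
\begin{proof}
Let $\partial^\kappa$ be a derivative in $(\beta,s)$ of order at most $m_0$. The map
\[
\chi\mapsto\partial^\kappa\{V_j\chi(W+s,Y-X^\top\alpha+s^\top\gamma)\}
\]
is a random element of the Hilbert space $\cH^*$ with norm at most $C$. Hence $\E\|\partial^\kappa(T_{j,n}-T_j)(\beta,s)\|^2\le C/n$. Since $m_0>1+(p+2k)/2$, Sobolev's inequality on $\cB\times I$ gives
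\[
\Delta_n^2\le C\sum_j\sum_{|\kappa|\le m_0}\int_{\cB\times I}\|\partial^\kappa(T_{j,n}-T_j)(\beta,s)\|^2\,d\beta\,ds .
\]
Taking expectations proves the first claim. The second follows from \eqref{e:M}.
\end{proof}

\begin{lemma}\label{l:half}
Let Assumption~\ref{a:tail} hold. If $\mu$ is a compactly supported real distribution on $\R^{k+1}$ and $\mu*F=0$ on some half-space $\{y>b\}$, then $\mu=0$.
\end{lemma}
\begin{proof}
Suppose that $\mu\neq0$. After mollifying and increasing $b$, we may assume that $\mu\in C_c^\infty$. Put $\mu_\omega(y)=\int\exp(\ii\omega^\top w)\mu(w,y)\,dw$. A Fourier transform in $w$ gives
\begin{equation}\label{e:four}
\E[\exp(\ii\omega^\top\vartheta)\,\mu_\omega(y-u)]=0\qquad(y>b,\ \omega\in\R^k).
\end{equation}
Choose $\omega_0$ with $\mu_{\omega_0}\not\equiv0$. For real $x$,
\[
\mu_{x\omega_0}=\sum_{j\ge0}\frac{(\ii x)^j}{j!}g_j,\qquad g_j(y)=\int(\omega_0^\top w)^j\mu(w,y)\,dw .
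\]
Let $j$ be the least index with $g_j\not\equiv0$. Take $\omega=x\omega_0$ in \eqref{e:four}, divide by $x^j$ and let $x\to0$. Dominated convergence gives $g_j*F_u=0$ on $(b,\infty)$, contrary to Assumption~\ref{a:tail}.
\end{proof}

We next rewrite the population criterion. Let $h=\beta-\beta_0$, with blocks $h_\alpha$ and $h_\gamma$. Then
\[
(W+s,\,Y^*-X^\top\alpha+s^\top\gamma)=(\vartheta+t,\,u+t^\top\gamma_0+z),
\]
where
\begin{equation}\label{e:tz}
t=\Pi+s\in J,\qquad z=s^\top h_\gamma-X^\top h_\alpha=t^\top h_\gamma-R^\top h,\qquad |z|\le C_1\|h\|.
\end{equation}
For $1\le j\le q$, define a signed measure $\nu_j$ on the pairs $(t,z)$ by
\[
\int g\,d\nu_j=\E\int g(t,z)\,[V_jK_0-K_j](ds).
\]
It has total variation at most $2$ and is supported in a fixed compact set. With $\Lambda_\chi(t,z)=\E\chi(\vartheta+t,u+t^\top\gamma_0+z)$, Assumption~\ref{a:ind} gives
\begin{equation}\label{e:rep}
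M_j(\beta,K)\chi=\int\Lambda_\chi\,d\nu_j .
\end{equation}
Let $P_j(\cdot)=\E[V_j\mathbf 1(\Pi\in\cdot)]$, so that $P=(P_0,\dots,P_q)\in\cK$. The $t$-marginal of $\nu_j$ does not depend on $\beta$ and equals
\[
\lambda_j(K)=P_j*K_0-P_0*K_j .
\]
Write $\|\lambda(K)\|_*=\max_j\|\lambda_j(K)\|_*$. At $\beta=\beta_0$ we have $z=0$, and hence
\begin{equation}\label{e:zero}
Q(\beta_0,K)=0\quad\text{whenever }\|\lambda(K)\|_*=0,\quad\text{in particular for }K=P.
\end{equation}
Finally, $K_j(I)=\E V_j-\lambda_j(J)$, so \eqref{e:tz} yields
\[
\int z\,d\nu_j=h_\gamma^\top\int t\,d\lambda_j-(Gh)_j-\lambda_j(J)\,h^\top\E R .
\]
Therefore
\begin{equation}\label{e:iv}
\Big|\int z\,d\nu_j+(Gh)_j\Big|\le C\|h\|\,\|\lambda(K)\|_* .
\end{equation}

\begin{lemma}\label{l:sep}
Let Assumptions~\ref{a:ind} and~\ref{a:tail} hold. For every $\epsilon>0$ there is $\delta>0$ such that, for all $D\in\cD$ and $(\beta,K)\in\cB\times\cK$,
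\[
Q(\beta,K)\le\delta\quad\Longrightarrow\quad\|\beta-\beta_0\|+\|\lambda(K)\|_*\le\epsilon .
\]
\end{lemma}
\begin{proof}
Consider any sequence of triples $(D,\beta,K)$ along which $Q\to0$. The measures $\nu_j$ stay in a weak-$*$ compact set. Let $\nu$ be a limit point, and let $\tilde\nu$ be its image under the bijection $(t,z)\mapsto(t,t^\top\gamma_0+z)$. By \eqref{e:rep}, $\int\Lambda_\phi\,d\nu=0$ for all $\phi\in C_c^\infty(\{y>c\})$. This says that $\tilde\nu*F=0$ on $\{y>c\}$, so $\nu=0$ by Lemma~\ref{l:half}.

Thus $\nu_j\to0$ weak-$*$ for each $j$. It follows that $\|\lambda(K)\|_*\to0$ and $\int z\,d\nu_j\to0$. Now \eqref{e:iv} gives $Gh\to0$, and Assumption~\ref{a:rank} gives $h\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
By \eqref{e:zero}, $M_{j,n}(\beta_0,P)$ is an average of i.i.d.\ centred elements of $\cH^*$ of norm at most $2$. Hence $\E Q_n(\beta_0,P)^2\le4q/n$, and Markov's inequality proves (a).

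The function $Q$ depends only on the law of $O$. If a model with coefficient $\beta$ gives that law, then \eqref{e:zero} for that model shows that $\min_KQ(\beta,K)=0$. Lemma~\ref{l:sep} forces $\beta=\beta_0$. Next, Lemma~\ref{l:emp} and $Q(\beta_0,P)=0$ give
\begin{equation}\label{e:basic}
Q(\hat\beta_n,\hat K_n)\le4\sqrt q\,\Delta_n,\qquad
\sup_{\beta\in\cC_n}\min_KQ(\beta,K)\le2\sqrt q\,\{\Delta_n+(n\tau)^{-1/2}\}.
\end{equation}
Lemmas~\ref{l:emp} and~\ref{l:sep} complete the proof of (b).
\end{proof}

\subsection{Proof of Root-\texorpdfstring{$n$}{n} Consistency}\label{app:rate}
\begin{proof}[Proof of Theorem~\ref{th:rate}]
For $\chi$ as in Assumption~\ref{a:score}, Taylor's formula gives
\[
|\Lambda_\chi(t,z)-z|\le\epsilon|z|+\|\chi\|z^2\qquad(t\in J).
\]
Write $M\chi=(M_1\chi,\dots,M_q\chi)^\top$. By \eqref{e:tz}, \eqref{e:rep} and \eqref{e:iv}, a sufficiently small $\epsilon$ yields a function $\chi_0$ such that, for all $D$, $\beta$ and $K$,
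\begin{equation}\label{e:lin}
\|M(\beta,K)\chi_0+Gh\|\le\|h\|\Big\{\frac r4+C\|\lambda(K)\|_*+C\|\chi_0\|\,\|h\|\Big\}.
\end{equation}
By Lemma~\ref{l:sep}, there is $\delta>0$ such that the term in braces is at most $r/2$ whenever $Q(\beta,K)\le\delta$. In that case
\[
\|\chi_0\|\,Q(\beta,K)\ge\|M(\beta,K)\chi_0\|\ge r\|h\|/2 .
\]
Otherwise $Q(\beta,K)>\delta\ge\delta\|h\|/(2C_1)$. Hence $Q(\beta,K)\ge c_0\|\beta-\beta_0\|$ everywhere, with $c_0>0$ independent of the design. The theorem follows from \eqref{e:basic} and Lemma~\ref{l:emp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:score}]
Let $e=y-w^\top\gamma_0$, and let $S_t$ denote translation by $(t,t^\top\gamma_0)$. These translations leave $e$ invariant. We have $A_\chi(t)=\langle S_tF,\chi\rangle$ and $\dot A_\chi(t)=-\langle S_t\partial_yF,\chi\rangle$. For a signed measure $\sigma$ on $J$, let $\tilde\sigma$ be its image under $t\mapsto(t,t^\top\gamma_0)$.

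\medskip\noindent\textbf{Step 1: a relation free of the first stage.}
Suppose that $F$ is holonomic. There are $\binom{d+k+2}{k+2}$ pairs $(j,\iota)$ with $j\ge0$, $\iota$ a multi-index on $\R^{k+1}$ and $j+|\iota|\le d$. The corresponding distributions $e^j\partial^\iota F$ lie in a space of dimension $O(d^{k+1})$. For large $d$ they are linearly dependent.

Differentiation is convolution with a distribution supported at the origin. So there is an operator
\[
Lg=\sum_{j=0}^{\ell}e^j\,(\mu_j*g),\qquad \mu_j\text{ compactly supported real distributions},\quad\mu_\ell\neq0,
\]
such that $LF=0$ on some half-space $\{y>b_0\}$. Among all operators of this form and all such half-spaces, choose one with the least $\ell$. By Lemma~\ref{l:half}, $\ell\ge1$. Define $L'g=\sum_{j\ge1}je^{j-1}(\mu_j*g)$. Both operators commute with $S_t$, and
\begin{equation}\label{e:comm}
L\partial_y=\partial_yL-L'.
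\end{equation}

\medskip\noindent\textbf{Step 2: scores.}
For $\phi\in C_c^\infty(\{y>b\})$, let $\chi=\sum_j\check\mu_j*(e^j\phi)$, where $\check\mu_j$ is the reflection of $\mu_j$. Then $\langle g,\chi\rangle=\langle Lg,\phi\rangle$ for every distribution $g$. Fix $b$ so large that all these $\chi$ lie in $C_c^\infty(\{y>c\})\subset\cH_0$, and that $S_tLF=0$ on $\{y>b\}$ for all $t\in J$. By \eqref{e:comm}, for $t\in J$,
\[
A_\chi(t)=\langle S_tLF,\phi\rangle=0,\qquad
\dot A_\chi(t)=-\langle S_tL\partial_yF,\phi\rangle=\langle S_tL'F,\phi\rangle .
\]

\medskip\noindent\textbf{Step 3: sensitivity.}
As $\phi$ varies, the functions $\dot A_\chi$ form a subspace of $C(J)$. Suppose that it is not dense. By the Hahn--Banach and Riesz theorems, a nonzero signed measure $\sigma$ on $J$ annihilates it. Then
\[
\sum_{j=1}^\ell j\,e^{j-1}\,(\tilde\sigma*\mu_j*F)=\tilde\sigma*(L'F)=0\quad\text{on }\{y>b\}.
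\]
The Fourier transforms of $\tilde\sigma$ and $\mu_\ell$ are nonzero entire functions, so $\tilde\sigma*\mu_\ell\ne0$. We have found a relation of degree $\ell-1$, contrary to the choice of $\ell$. The subspace is therefore dense, and in particular it approximates the constant $1$. This proves case (i).

\medskip\noindent\textbf{Step 4: case (ii).}
Choose $g\in C_c^\infty(\R^k)$ with $g(\vartheta+t)=1$ almost surely for all $t\in J$. Let $b=c+\max_{w\in\operatorname{supp}g}|w^\top\gamma_0|$. Assumption~\ref{a:tail}, applied to a point mass, shows that $u$ is unbounded above. Hence so is $\eta$. A nonzero finite measure on $(b,\infty)$ cannot have zero derivative, so some $\varphi\in C_c^\infty((b,\infty))$ has $\E\varphi'(\eta)=1$. The function $\chi=g(w)\varphi(e)-\E\varphi(\eta)$ lies in $\cH_0$, and it has $A_\chi=0$ and $\dot A_\chi=1$ on $J$.

\medskip\noindent\textbf{Step 5: case (iii).}
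The functions $\dot A_\phi$ with $\phi\in C_c^\infty(\{y>c\})$ are dense in $C(J)$. Indeed, an annihilating measure $\sigma$ satisfies $(\partial_y\tilde\sigma)*F=0$ on $\{y>c\}$. Lemma~\ref{l:half} gives $\partial_y\tilde\sigma=0$, and compact support then gives $\sigma=0$.

Choose $\phi$ with $|\dot A_\phi-1|\le\epsilon$ on $J$. The smooth function $A_\phi$ agrees on $J$ with a function in $C_c^\infty$, which we write as $\int\exp(\ii\omega^\top t)\xi(\omega)\,d\omega$ with $\xi$ rapidly decreasing. Put
\[
a(w)=-\int\frac{\exp(\ii\omega^\top w)\,\xi(\omega)}{\E\exp(\ii\omega^\top\vartheta)}\,d\omega .
\]
Then $a$ is real, $a\in H^m(\R^k)$, and $\E a(\vartheta+t)=-A_\phi(t)$ on $J$. The function $\chi=a+\phi$ has the required properties.
\end{proof}

\subsection{Proof of Asymptotic Normality}\label{app:normal}
\begin{proof}[Proof of Theorem~\ref{th:normal}]
Let $\E_1$ denote expectation over a new observation, given the first half of the sample. Abbreviate $\psi(O;\beta,\hat{\boldsymbol\chi})$ to $\psi(O;\beta)$. Theorem~\ref{th:rate}, \eqref{e:basic} and Lemma~\ref{l:sep} give
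\begin{equation}\label{e:prel}
\hat\beta_N-\beta_0=O_P(N^{-1/2}),\qquad\|\lambda(\hat K_N)\|_*=o_P(1).
\end{equation}
By Lemma~\ref{l:emp} and the bound on second derivatives, uniformly over $\chi\in\cH$,
\begin{equation}\label{e:unif}
\|T_{j,N}(\hat\beta_N,\cdot)\chi-T_j(\beta_0,\cdot)\chi\|_{C^1(I)}\le\|\chi\|\,O_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 1: the learned score.}
Letting $h\to0$ in \eqref{e:lin} shows that $\|\partial_\beta M(\beta_0,K)\chi_0+G\|\le r/4+C\|\lambda(K)\|_*$ in operator norm when $M(\beta_0,K)\chi_0=0$. The latter holds for every $K$, because $A_{\chi_0}=0$ on $J$. Hence the sample Jacobian $\Gamma=\partial_\beta M_N(\hat\beta_N,\hat K_N)\chi_0$ is within $r/4+o_P(1)$ of $-G$. With probability tending to one, it has a left inverse $\Gamma^+$ of norm at most $2/r$. The array $\chi_{lj}=\Gamma^+_{lj}\chi_0$ is then feasible.

Since $T_j(\beta_0,s)\chi_0=\E[V_jA_{\chi_0}(\Pi+s)]=0$, \eqref{e:unif} shows that \eqref{e:pen} is $O_P(1)$ at this array. The same is therefore true at $\hat{\boldsymbol\chi}$. Using \eqref{e:unif} again, we obtain for all $l,j,j'$
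\begin{equation}\label{e:small}
\|\hat\chi_{lj}\|=O_P(1),\qquad\|T_{j'}(\beta_0,\cdot)\hat\chi_{lj}\|_{C^1(I)}=O_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: the bias.}
The function $K\mapsto\|\lambda(K)\|_*$ is continuous on the compact set $\cK$ and vanishes at $P$. By \eqref{e:prel}, there are random zeros $K^*$ of this function with $\max_j\|\hat K_{N,j}-K_j^*\|_*=o_P(1)$. By \eqref{e:zero},
\[
M_j(\beta_0,\hat K_N)=\int T_j(\beta_0,\cdot)\,d(\hat K_{N,0}-K_0^*)-\int T_0(\beta_0,\cdot)\,d(\hat K_{N,j}-K_j^*).
\]
Apply this functional to $\hat\chi_{lj}$, use \eqref{e:small} and sum over $j$. The result is
\begin{equation}\label{e:bias}
\E_1\psi(O;\beta_0)=o_P(N^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 3: the expansion.}
The function $\psi$ and its first two derivatives in $\beta$ are uniformly $O_P(1)$. Apply Lemma~\ref{l:emp} to each half of the sample and use the constraint. It follows that both $\E_1\partial_\beta\psi(O;\beta_0)$ and $N^{-1}\sum_{i>N}\partial_\beta\psi(O_i;\hat\beta_N)$ equal $\mathrm{Id}+O_P(N^{-1/2})$. Taylor's formula now gives
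\begin{equation}\label{e:exp}
\check\beta_n-\beta_0=-\frac1N\sum_{i>N}\psi(O_i;\beta_0)+O_P(N^{-1}).
\end{equation}

\medskip\noindent\textbf{Step 4: the variance.}
Let $\Omega_N$ be the covariance matrix of $\psi(O;\beta_0)$ under $\E_1$. We show that $\Omega_N^{-1}=O_P(1)$. For a unit vector $b$, we have $b^\top\psi(O;\beta_0)=g_{\Pi,V}(\vartheta,u)$, where
\[
g_{\Pi,V}(w,y)=\sum_{l,j}b_l\int\hat\chi_{lj}\big(w+\Pi+s,\,y+(\Pi+s)^\top\gamma_0\big)[V_j\hat K_{N,0}-\hat K_{N,j}](ds).
\]
Differentiating in the direction $b$ and using \eqref{e:tz},
\[
b^\top\E_1[\partial_\beta\psi(O;\beta_0)]\,b
=\sum_{l,j}b_l\int t^\top b_\gamma\,\dot A_{\hat\chi_{lj}}(t)\,d\lambda_j(\hat K_N)
-\E_1[R^\top b\;\partial_yg_{\Pi,V}(\vartheta,u)].
\]
Uniformly in $b$, the left side is $1+o_P(1)$, and the sum is $o_P(1)$ by \eqref{e:prel} and \eqref{e:small}. So, with probability tending to one, $\E_1|\partial_yg_{\Pi,V}(\vartheta,u)|\ge1/(2C_1)$ for all $b$.

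For $L>0$, let $v(L)$ be the infimum of $\operatorname{Var}g(\vartheta,u)$ over all $g$ with $\|g\|_{C^2}\le L$ and $\E|\partial_yg(\vartheta,u)|\ge1/(4C_1)$. Then $v(L)>0$. Otherwise the Arzel\`a--Ascoli theorem would give a $C^1$ function $g$ that is constant $F$-almost surely and has $\E|\partial_yg|>0$. This is impossible, because a gradient vanishes Lebesgue-almost everywhere on a level set and $F$ has a density.

By \eqref{e:small}, for large $L$ the bound $\|g_{\Pi,V}\|_{C^2}\le L$ holds for all $b,\Pi,V$ with probability close to one. On the intersection of the two events, $g_{\Pi,V}$ belongs to the class defining $v(L)$ for a set of $(\Pi,V)$ of probability at least $1/(4C_1L)$. Conditioning on $(\Pi,V)$ gives $b^\top\Omega_Nb\ge v(L)/(4C_1L)$, as required.

\medskip\noindent\textbf{Step 5: conclusion.}
Given the first half, the summands in \eqref{e:exp} are i.i.d., bounded by an $O_P(1)$ quantity, and have covariance $\Omega_N$. The Berry--Esseen theorem, the Cram\'er--Wold device and \eqref{e:bias} show that $\sqrt N\Omega_N^{-1/2}(\check\beta_n-\beta_0)$ is asymptotically standard normal. Chebyshev's inequality, \eqref{e:prel} and \eqref{e:bias} give $\hat\Omega_n-\Omega_N=o_P(1)$, and the theorem follows.
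\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
\begin{proof}[Proof of (a)]
Given $V=v$, let $U_v$ be the sub-probability law of $Y-gW$ on $\{Y>0\}$, and let $Z_v$ be that of $-gW$ on $\{Y=0\}$. Let $\bar\Phi$ be the standard normal tail function. On $\{Y>0\}$ we have $Y-gW=g\eta-(g-1)Y\le g\eta$. Also $\PP(Y>0\mid V)\le\bar\Phi(1/\sqrt2)<1/4$. Hence
\[
U_{1-v}[gx,\infty)\le\min\{\bar\Phi(x+2),1/4\}\le\tfrac12\bar\Phi(\max\{x+1,0\})\le Z_v[gx,\infty).
\]
The last step holds because $Y=0$ on the event $\{-W\ge\max(x,-1),\ \eta\le-1\}$.

Thus $\rho(x)=\min_v\{Z_v[x,\infty)-U_{1-v}[x,\infty)\}$ is nonnegative. It is continuous, tends to $1-U_0(\R)-U_1(\R)$ at $-\infty$, and tends to $0$ at $+\infty$. Define a measure $U_*$ by $U_*[x,\infty)=\inf_{x'\le x}\rho(x')$. Then $U_{1-v}+U_*$ has the same mass as $Z_v$ and is stochastically smaller.

On $\{Y=0,V=v\}$, quantile coupling gives $\tilde\eta\le-gW$ with conditional sub-probability law $U_{1-v}+U_*$. On $\{Y>0\}$, put $\tilde\eta=Y-gW$. Then $Y=\max(gW+\tilde\eta,0)$, and $\tilde\eta$ has law $U_0+U_1+U_*$ given either value of $V$.
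\end{proof}

\begin{proof}[Proof of (b)]
Let $u+2$ be standard exponential, and let $\vartheta=u+\zeta$ with $\zeta$ an independent standard normal. This $F$ is holonomic by Result~\ref{res:hol}. Let $\Pi=0$ if $V=0$. If $V=1$, let $\Pi=\pm1$ with probabilities proportional to $\exp(\mp1)$. Then $|\operatorname{Cov}(V,\Pi)|=\tanh(1)/4>1/8$.

Let $\gamma_0\in\{0,2\}$. We have $Y^*=\gamma_0\Pi+u$ and $W-Y^*=(1-\gamma_0)\Pi+\zeta$. Given $V=1$, the density of $(\Pi,Y^*)$ at $(\pi,y)$ with $y>0$ is
\[
\frac{\exp\{-(1-\gamma_0)\pi-y-2\}}{2\cosh1}.
\]
So the law of $(V,(1-\gamma_0)\Pi,Y^*)$ on $\{Y^*>0\}$ is the same for both values of $\gamma_0$. The same is then true of the law of $O$ on $\{Y>0\}$. The law of $(V,W)$ does not involve $\gamma_0$, and subtraction gives equality on $\{Y=0\}$.
\end{proof}

\begin{proof}[Proof of (c)]
The construction is suggested by the lacunary cyclic vectors of the backward shift \cite{DSS}.

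\medskip\noindent\textbf{Step 1: the model.}
Let $\kappa(w)=2(w-\sin w)/(\pi w^3)$. This density is comparable to $(1+w^2)^{-1}$ and has characteristic function $(1-|\omega|)_+^2$. Let $\varrho$ be the Cauchy density. Choose $g_1,g_2,\ldots\in C_c^\infty(\R)$ with $\|g_j\|_{C^2}\le1$ and $\int g_j\varrho=0$, whose span is dense in the mean-zero subspace of $L^2(\varrho)$. Put $g_0=1$ and $\kappa_j(w)=\kappa(w)\cos(3jw)$. At $\gamma_0=1$, let $(\vartheta,\eta)$ have density
\[
f(w,e)=\varrho(e)\sum_{j\ge0}\exp(-j^2)\,g_j(e)\,\kappa_j(w).
\]
Then $\frac12\kappa\varrho\le f\le\frac32\kappa\varrho$. So $u=\vartheta+\eta$ has no positive exponential moment, and Assumption~\ref{a:tail} holds. Under $D_0$, let $\Pi$ be uniform on $I_v=[v-1,v]$ given $V=v$. Then $\operatorname{Cov}(V,\Pi)=1/4$.

Keep $F$ fixed, change the coefficient to $1+\delta$, and change the density of $\Pi$ on $I_v$ to $1+\delta\mu$, where $\mu$ is bounded and has integral zero. For small $\delta$ the design stays in $\cD$. Given $V=v$, the pair $(W,Y^*-W)$ has density
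\[
p_\delta(w,e)=\int_{I_v}f(w-s,e-\delta s)\{1+\delta\mu(s)\}\,ds .
\]
The first two derivatives of $f$ in $e$ are bounded by multiples of $\kappa\varrho$, and $p_0$ is comparable to $\kappa\varrho$. Hence $p_\delta/p_0=1+\delta(\dot\ell+\dot\ell_\mu)+O(\delta^2)$ uniformly, where
\[
\dot\ell=-\frac1{p_0}\int_{I_v}s\,\partial_ef(w-s,e)\,ds,\qquad
\dot\ell_\mu=\frac1{p_0}\int_{I_v}f(w-s,e)\mu(s)\,ds .
\]
The data are the function $(w,\max(w+e,0))$ of this pair. Let $\mathsf E$ denote conditional expectation given the data under $p_0$. The $\chi^2$-divergence between the two laws of the data is $\delta^2\|\mathsf E\dot\ell+\mathsf E\dot\ell_\mu\|_{L^2(p_0)}^2+O(\delta^3)$.

\medskip\noindent\textbf{Step 2: the infimum of this norm over $\mu$ is zero.}
Let $\xi\in L^2(p_0)$ be a function of the data that is orthogonal to every $\dot\ell_\mu$. It suffices to show that $\xi$ is orthogonal to $\dot\ell$. Put $\xi_j(w)=\int\xi(w,e)g_j(e)\varrho(e)\,de$, so that $\sup_j\int|\xi_j|\kappa<\infty$. Orthogonality says that
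\[
A(s)=\sum_{j\ge0}\exp(-j^2)\int\xi_j(w)\kappa_j(w-s)\,dw
\]
is constant on $I_v$. For complex $s$ in a compact set, $|\kappa_j(w-s)|$ is at most a constant times $\exp(3j|s|)\kappa(w)$. So $A$ is entire, and it is constant on $\R$.

Fix $j\ge1$. Let $\varphi$ be a Schwartz function whose Fourier transform has compact support in $(3j,3j+1)$. Then $\int\varphi=0$, and $\varphi*\kappa_{j'}=0$ for $j'\ne j$. For real $s$, $\kappa(w-s)$ is at most a constant times $(1+s^2)\kappa(w)$. Fubini's theorem therefore gives
\[
0=\int A\varphi=\exp(-j^2)\int\xi_j\,(\varphi*\kappa_j).
\]
The transform of $\kappa_j$ is smooth and nonzero on $(3j,3j+1)$. Hence the transform of the tempered distribution $\xi_j$ vanishes on an open interval.

On the other hand, $\xi_j(w)=0$ for $w\le-\max\operatorname{supp}g_j$, since $\xi$ does not depend on $e$ where $w+e\le0$. The Fourier transform of a tempered distribution supported on a half-line is the boundary value of a holomorphic function, and it vanishes on an interval only if it is zero \cite[Sections 3.1 and 7.4]{Hor}. Thus $\xi_j=0$ for all $j\ge1$, and $\xi$ depends on $w$ only. As $\int\partial_ef\,de=0$, it is orthogonal to $\dot\ell$.

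\medskip\noindent\textbf{Step 3: conclusion.}
Take $\delta=L/\sqrt n$ and any $\epsilon>0$. By Steps 1 and 2, we can choose $\mu$ for each $v$ so that the two laws of the sample are within $\epsilon$ in total variation for all large $n$. At $D_0$ and $\gamma_0=1$, the set $\cC_n'$ then contains both $1$ and $1+\delta$ with probability at least $1-2\tau-\epsilon$.
\end{proof}

\subsection{Auxiliary Results}
\begin{result}\label{res:tail}
Each of conditions (i)--(iii) in Remark~\ref{r:tail} implies Assumption~\ref{a:tail}.
\end{result}
\begin{proof}
Suppose that $\mu\ne0$ is supported in $[-a,a]$ and that $\mu*F_u=0$ on $(b,\infty)$. Hats denote Fourier transforms.

Under (i), $\mu*F_u$ has a real-analytic density, so it vanishes identically. The entire function $\hat\mu$ then vanishes on a real neighbourhood of the origin, a contradiction.

For the other cases, let $F_+$ be the restriction of $F_u$ to $[b-a,\infty)$. The measure $\sigma=\mu*F_+$ is supported in $[b-2a,b]$, and $\hat F_+\hat\mu=\hat\sigma$. Under (ii), the meromorphic function $\hat\sigma/\hat\mu$ is bounded on the real line, so it is holomorphic near $0$. Then $F_+$ has an exponential moment \cite[Section 7.1]{Luk}, a contradiction.

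Under (iii), $\hat F_+$ is entire. An entire quotient of two entire functions of exponential type is of exponential type \cite[Lecture 2]{Lev}. So $\int\exp(xy)F_+(dy)$ grows at most exponentially as $x\to\infty$. This forces $u$ to be bounded above, again a contradiction.
\end{proof}

\begin{result}\label{res:hol}
The class of holonomic laws is closed under finite mixtures, independent products and invertible affine maps. It contains the normal, Student, Laplace, gamma and beta laws on $\R$, and the nondegenerate multivariate normal and Student laws.
\end{result}
\begin{proof}
The dimensions in the definition are subadditive under mixtures, submultiplicative under products, and unchanged by invertible affine maps.

Each of the listed univariate densities satisfies a nontrivial linear differential equation with polynomial coefficients outside a finite set. Multiplying the equation by a suitable polynomial removes the terms supported on that set. So a nonzero operator of some total degree $d_0$ annihilates the law, and so do its left multiples. A product of nonzero operators is nonzero. The dimension is therefore at most $\binom{d+2}2-\binom{d-d_0+2}2=O(d)$.

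The multivariate normal case follows from the closure properties. A Student density on $\R^l$ has the form $g^{-a}$ for a positive quadratic $g$. Each $x^\kappa\partial^\iota g^{-a}$ with $|\kappa|+|\iota|\le d$ is $g^{-a-d}$ times a polynomial of degree at most $3d$, so the dimension is $O(d^l)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ber} Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. \emph{Functional Analysis and Its Applications} 6, 273--285.
\bibitem{BP} Blundell, R. and Powell, J. L. (2007). Censored regression quantiles with endogenous regressors. \emph{Journal of Econometrics} 141, 65--83.
\bibitem{Bon} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem{CJM} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
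\bibitem{CW} Chen, S. and Wang, Q. (2020). Semiparametric estimation of a censored regression model with endogeneity. \emph{Journal of Econometrics} 215, 239--256.
\bibitem{CFK} Chernozhukov, V., Fern\'andez-Val, I. and Kowalski, A. E. (2015). Quantile regression with censoring and endogeneity. \emph{Journal of Econometrics} 186, 201--221.
\bibitem{CKR} Chesher, A., Kim, D. and Rosen, A. M. (2023). IV methods for Tobit models. \emph{Journal of Econometrics} 235, 1700--1724.
\bibitem{DSS} Douglas, R. G., Shapiro, H. S. and Shields, A. L. (1970). Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Annales de l'Institut Fourier} 20, 37--76.
\bibitem{EP} Escanciano, J. C. and P\'erez-Izquierdo, T. (2026). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643.
\bibitem{EZ} Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
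\bibitem{Gretton} Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.
\bibitem{HaH} Hahn, J. and Hausman, J. (2021). Problems with the control variable approach in achieving unbiased estimates in nonlinear models in the presence of many instruments. \emph{Journal of Quantitative Economics}, doi:10.1007/s40953-021-00262-y.
\bibitem{HT} Hong, H. and Tamer, E. (2003). Inference in censored models with endogenous regressors. \emph{Econometrica} 71, 905--932.
\bibitem{HH} Honor\'e, B. E. and Hu, L. (2004). Estimation of cross sectional and panel data censored regression models with endogeneity. \emph{Journal of Econometrics} 122, 293--316.
\bibitem{HP} Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{Journal of Econometrics} 64, 241--278.
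\bibitem{Hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\bibitem{HS} Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76, 195--216.
\bibitem{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.
\bibitem{KT} Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. \emph{Journal of Econometrics} 152, 104--119.
\bibitem{Lee} Lee, M.-J. (1992). Winsorized mean estimator for censored regression. \emph{Econometric Theory} 8, 368--382.
\bibitem{Lev} Levin, B. Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.
\bibitem{Luk} Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.
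\bibitem{Sch} Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. \emph{Econometrica} 75, 201--239.
\bibitem{SWC} Schennach, S. M., White, H. and Chalak, K. (2012). Local indirect least squares and average marginal effects in nonseparable structural systems. \emph{Journal of Econometrics} 166, 282--302.
\bibitem{SDS} Shukla, S., Dhar, S. S. and Shalabh (2026). M-estimation in censored regression model under endogeneity. arXiv:2611.09539.
\bibitem{Survey} Shukla, S., Shalabh and Dhar, S. S. (2026). Censored regression models with endogeneity: a survey. arXiv:2611.28835.
\bibitem{SB} Smith, R. J. and Blundell, R. W. (1986). An exogeneity test for a simultaneous equation Tobit model with an application to labor supply. \emph{Econometrica} 54, 679--685.
\bibitem{TM} Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika} 91, 835--848.
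\bibitem{XLTK} Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.
\bibitem{Zei} Zeilberger, D. (1990). A holonomic systems approach to special functions identities. \emph{Journal of Computational and Applied Mathematics} 32, 321--368.
\end{thebibliography}
\end{document}
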